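\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Global sensitivity-preserving down-sampling]{Global sensitivity-preserving down-sampling: one sparse design for all Schr\"odinger potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sensors for a nonlinear inverse problem are usually selected from the Fisher Information Matrix (FIM) at a nominal parameter, which presupposes a good guess of the unknown. We prove that Schr\"odinger potential reconstruction needs no such guess. On any bounded Lipschitz domain in two or three dimensions, and for any $K$-dimensional parameterization, every design can be replaced by one with $CK/\eps^2$ point sensors that retains a fraction $1-\eps$ of its FIM at all potentials $0\le p\le M$ simultaneously. The same holds for the nonlinear data misfit between any two parameters. The constant $C$ does not depend on $K$, on the basis functions or on the conditioning of the problem, and the order $K/\eps^2$ is optimal. Consequently, Bayesian and maximin optimal designs have nearly optimal substitutes with $O(K)$ sensors, and knowing the true potential increases the attainable information by at most a constant factor. For a diffusion coefficient, no such bounds exist even when $K=2$.
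\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} inverse problems, Fisher Information Matrix, nonlinear experimental design, spectral sparsification, Schr\"odinger potential reconstruction, boundary Harnack principle}
\end{quote}

\section{Introduction}

In a parameter identification problem one observes
\[
y(\xi)=\F(\xi,p)+\eta(\xi),\qquad \xi\in\Xi,
\]
and wants to recover a parameter $p$ that varies in $K$ directions. We take the errors $\eta$ to be independent standard Gaussians. A \emph{design} is a probability measure $\mu$ on $\Xi$ that prescribes the share of the measurement effort spent on each experiment. If its support is finite, we call the support points \emph{sensors}. Writing $\|w\|_\mu^2=\int w^2\rd\mu$, the Fisher Information Matrix (FIM) of the design is the quadratic form
\[
\I(\mu,p)[h]=\|\partial_p\F(\cdot,p)h\|_\mu^2 .
\]

Hellmuth, Klingenberg and Li \cite{HKL} proposed to look for a small design whose FIM resembles that of the full data, and to find it by matrix sketching. Their guarantee holds at one nominal parameter $p_\ast$ and takes of order $(\tr\I/\lambda_{\min}(\I))^2\ge K^2$ samples. For their model problem, the recovery of $p$ from point values of the solution of
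\begin{equation}\label{eq:pde}
(-\Delta+p)u_p=\gamma\quad\text{in }X,\qquad u_p=0\quad\text{on }\partial X,
\end{equation}
they find that the sampling distribution changes markedly with $p_\ast$. They name the need for a $p_\ast$ near the truth as a drawback shared by design methods in general, and they ask how their approach relates to optimal design.

At a single parameter the question is one of linear algebra, and $O(K/\eps^2)$ sensors preserve the FIM up to a factor $1\pm\eps$ \cite{BSS}; see also \cite{ALSW}. The dependence on $p_\ast$ is harder to remove. Sequential methods move the sensors as data arrive, while Bayesian and maximin designs take an average or a worst case over $p$ \cite{HJM}. The latter involve infinitely many information matrices, and in general the size of their support is not bounded in terms of $K$ \cite{BD}. Bounds are known for special models with a scalar design variable, mainly for locally optimal designs \cite{Yang}. We therefore pose the following task:
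\begin{center}
\emph{Find one design $\nu$ with $O(K)$ sensors such that $\I(\nu,p)\succeq(1-\eps)\I(\mu,p)$ for every $p$.}
\end{center}

Our main result, Theorem~\ref{thm:main}, solves this task for \eqref{eq:pde}. For every $K$-dimensional space $V\subset L^\infty(X)$ and every design $\mu$, it gives a design $\nu$ with $CK/\eps^2$ sensors such that, for all potentials $0\le p,q\le M$,
\[
\I(\nu,p)\succeq(1-\eps)\I(\mu,p),\qquad\text{and}\qquad
\|u_p-u_q\|_\nu^2\ge(1-\eps)\|u_p-u_q\|_\mu^2\quad\text{if }p-q\in V .
\]
The constant depends only on $X$, $\gamma$ and $M$. The potentials need not be smooth or small, and the basis of $V$ is arbitrary. For the uniform design on a smooth domain or on the square of \cite{HKL}, matching upper bounds hold, so the entire noise-free loss landscape is preserved. The design is built from solutions of the Poisson equation alone.

Earlier results on nonlinear problems with few measurements are of a different kind. For analytic models, $2K+1$ generic measurements identify the parameter \cite{Sontag,APSS}, but these results do not quantify the information lost. Lipschitz stability from finitely many measurements holds under general assumptions \cite{AS}, with a number of measurements that depends on the subspace and on its stability constant. Sampling bounds for nonlinear classes \cite{EST,ACD} involve a generalized Christoffel function and a measure of complexity, both of which must be estimated for each model. The general bound of \cite{EST} is cubic in $K$ already for linear spaces. For the Schr\"odinger problem with smooth potentials and positive boundary data, the information norm of the uniform design is equivalent to a dual Sobolev norm that does not depend on $p$ \cite{Nickl}. For a spectral basis, polynomially many random sensors make the loss locally convex \cite{NW}. To our knowledge, no earlier result for a PDE coefficient problem retains a fixed fraction of the information, globally and for arbitrary $V$, with $O(K)$ point sensors.

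The obstacle is that the sensitivities at different potentials do not lie in a common subspace of dimension $O(K)$. We show that, after normalization, they lie in a common \emph{ellipsoid} of trace $O(K)$. This is enough for the sparsification theorem of Cohen, Nelson and Woodruff \cite{CNW}. The main new ingredient is a pointwise estimate: the sensitivity at one potential is bounded by an average of the sensitivity at any other, and the averaging kernel depends only on the domain.

Section~\ref{sec:prep} collects the tools from sketching and potential theory. Section~\ref{sec:general} explains the use of ellipsoids and gives a criterion for general forward maps. Section~\ref{sec:schr} treats the Schr\"odinger problem and states the lower bounds, and Section~\ref{sec:disc} discusses what remains open.

\section{Technical preparations}\label{sec:prep}

\subsection{Matrix sketching with a trace bound}

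The following result extends the theorem of Batson, Spielman and Srivastava \cite{BSS} from rank to stable rank.

\begin{theorem}[{\cite[Section 4]{CNW}}]\label{thm:CNW}
For every matrix $\sfA$, every $k\ge1$ and every $\eps\in(0,1/2)$, there is a diagonal matrix $\mathsf W\succeq0$ with $O(k/\eps^2)$ nonzero entries such that
\[
\|\sfA^\top\mathsf W\sfA-\sfA^\top\sfA\|\le\eps\big(\|\sfA\|^2+\|\sfA\|_F^2/k\big).
\]
\end{theorem}

For random sampling we use the matrix Bernstein inequality with intrinsic dimension \cite[Theorem 7.7.1]{Tropp}, which passes to separable Hilbert spaces by projection. Let $\psi_1,\dots,\psi_c$ be i.i.d.\ vectors with $\|\psi_j\|^2\le L$, and suppose that $\mathsf B=\mathbb E\,\psi_j\otimes\psi_j$ satisfies $1/2\le\|\mathsf B\|\le1$. Then, for $\eps\in(0,1)$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big\|\frac1c\sum_j\psi_j\otimes\psi_j-\mathsf B\Big\|>\eps\Big)\le16\tr(\mathsf B)\,e^{-c\eps^2/(3L)} .
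\end{equation}

\subsection{Green functions of Lipschitz domains}\label{ssec:green}

Let $X\subset\rr^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $G(x,t)=G_x(t)$ be the Dirichlet Green function of $-\Delta$, and write $G$ also for the solution operator. Let $\omega^x$ be harmonic measure and $r(t)=\operatorname{dist}(t,\partial X)$. In this subsection, $\lesssim$ hides constants that depend only on $X$. We use the following classical estimates; see \cite{JK,Kenig} for (G1) and (G2), and \cite[Chapter 6]{CZ} for the ``3G inequality'' (G3).
\begin{enumerate}[label=(G\arabic*)]
\item For some $\sigma\in(0,1/8]$ and all $R>0$,
\[
G(x,t)\lesssim r(x)^\sigma|x-t|^{2-d-\sigma},\qquad \omega^x(\partial X\setminus B(x,R))\lesssim(r(x)/R)^\sigma .
\]
In particular $G(x,t)\lesssim E(x-t)$, where $E(x):=|x|^{15/8-d}$.
\item If $|x-t|\ge r(t)$, then $G(x,t)\lesssim r(t)^{2-d}\,\omega^x(B(t,2r(t)))$.
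\item $G(t,y)G(y,y')\lesssim G(t,y')\big(E(t-y)+E(y-y')\big)$.
\end{enumerate}

We also need the boundary Harnack principle in its H\"older form \cite{JK}. Let $g,g'$ be positive and harmonic in $X\cap B(t,R)$ and vanish on $\partial X\cap B(t,R)$, where $R\ge r(t)$. Then $\log(g/g')$ oscillates on $B(t,r(t)/2)$ by $\lesssim(r(t)/R)^\alpha$, for some $\alpha\in(0,1]$ depending on $X$. The interior gradient estimate for $g/g(t)-g'/g'(t)$ gives $|\nabla\log(g/g')(t)|\lesssim r(t)^{\alpha-1}R^{-\alpha}$. If $R<r(t)$, we have instead $|\nabla\log(g/g')(t)|\le2d/R$. For two Green functions, with $R=\min(|t-y|,|t-y'|)$, this yields
\begin{equation}\label{eq:BHP}
\Big|\nabla_t\log\frac{G(t,y)}{G(t,y')}\Big|\lesssim\kappa(t,y)+\kappa(t,y'),\qquad
\kappa(t,y):=\frac1{|t-y|}+\frac{r(t)^{\alpha-1}}{|t-y|^{\alpha}} .
\end{equation}

Call $X$ \emph{regular} if it has a $C^\infty$ boundary or is a rectangular box. In that case \eqref{eq:BHP} holds with $\alpha=1$. For smooth domains see \cite{DS}. For a box, place the origin at the vertex nearest to $t$, with $X$ in the positive orthant, and reduce $R$ below half the shortest side. By odd reflection, $g(|Y_1|,\dots,|Y_d|)/\prod_i|Y_i|$, $Y_i\in\rr^3$, is a positive harmonic function on a ball of radius $R$ in $\rr^{3d}$ centered above $t$. Hence $|\nabla\log(g/\prod_ix_i)(t)|\le3d/R$, and likewise for $g'$.

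Decreasing $\alpha$ only weakens \eqref{eq:BHP}. We fix $\alpha=1$ if $X$ is regular, and $\alpha\le1/8$ otherwise.

\section{The general program}\label{sec:general}

\subsection{Down-sampling an ellipsoid}

A measurable map $\Psi$ from $\Xi$ into a separable Hilbert space $\cH$ generates the functions $w_a(\xi)=\langle\Psi(\xi),a\rangle$, $a\in\cH$. The next statement is a standard consequence of the sketching results above. Related forms appear in \cite{AKMMVZ,CDKU}.

\begin{proposition}\label{prop:sparse}
Let $\mu$ be a design with $\int\|\Psi\|^2\rd\mu\le D$, where $D\ge1$, and let $\eps\in(0,1)$. There is a design $\nu$ with $O(D/\eps^2)$ sensors such that
\begin{equation}\label{eq:sparse}
\big|\|w_a\|_\nu^2-\|w_a\|_\mu^2\big|\le\eps\big(\|w_a\|_\mu^2+\|a\|^2\big)\qquad\text{for all }a\in\cH .
\end{equation}
Moreover, let $\tilde\pi\propto(1+\|\Psi\|^2)\mu$ and $\pi\ge\beta\tilde\pi$ be probability measures. Then $O(\beta^{-1}D\eps^{-2}\log(2D/\delta))$ independent samples from $\pi$, with weights proportional to $\mathrm d\mu/\mathrm d\pi$, satisfy \eqref{eq:sparse} with probability at least $1-\delta$. The implied constants are absolute.
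\end{proposition}

\begin{proof}
Append the constant coordinate $1$ to $\Psi$, and set
\[
\Sigma=\int\Psi\otimes\Psi\rd\mu,\qquad\psi=(I+\Sigma)^{-1/2}\Psi,\qquad\mathsf B=\int\psi\otimes\psi\rd\mu=\Sigma(I+\Sigma)^{-1}.
\]
Then $1/2\le\|\mathsf B\|\le1$ and $\tr\mathsf B\le2D$. Suppose a positive measure $\nu'$ satisfies $\|\int\psi\otimes\psi\rd\nu'-\mathsf B\|\le\eps/6$. Testing with $(I+\Sigma)^{1/2}a$ gives \eqref{eq:sparse} for $\nu'$ with $\eps/6$. For the constant function this says $|\nu'(\Xi)-1|\le\eps/3$. Hence $\nu=\nu'/\nu'(\Xi)$ satisfies \eqref{eq:sparse}.

By the law of large numbers for Hilbert--Schmidt operators, some finite empirical average of $\psi\otimes\psi$ is within $\eps/12$ of $\mathsf B$ and has trace at most $3D$. Theorem~\ref{thm:CNW}, with $k=3D$ and accuracy $\eps/36$, thins this average to the required $\nu'$. The random version is \eqref{eq:bernstein} for the vectors $(\mathrm d\mu/\mathrm d\pi)^{1/2}\psi$, with $L=2D/\beta$.
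\end{proof}

The program is thus to find one map $\Psi$ with $D=O(K)$ such that every sensitivity $w$, at every parameter, equals $w_a$ for some $a$ with $\|a\|=O(\|w\|_\mu)$. The error in \eqref{eq:sparse} is then a relative one.

\subsection{A criterion for general forward maps}

Let $\Xi$ consist of $N$ points, as in \cite{HKL}, all of positive $\mu$-measure. Let $\mathcal T$ be a set of $N\times K$ matrices. If $\mathcal T$ contains the Jacobians of $\F$, the next theorem preserves all FIMs. If it contains their averages over segments, it also preserves all misfits $\|\F(\cdot,p)-\F(\cdot,q)\|_\mu$.

\begin{theorem}\label{thm:widths}
Let $|\cdot|$ be a Hilbert norm on $\rr^K$ with $\|Th\|_\mu\ge|h|$ for all $T\in\mathcal T$, and let $\|\cdot\|$ be the corresponding operator norm. Suppose that $s>1/2$ and that, for each $n\ge1$, the set $\mathcal T$ lies within distance $Bn^{-s}$ of a linear space of matrices of dimension at most $n$. Then for $\eps\in(0,1)$ there is a design $\nu$ with at most $C_s(1+B^{1/s})K/\eps^2$ sensors such that
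\[
(1-\eps)\|Th\|_\mu^2\le\|Th\|_\nu^2\le(1+\eps)\|Th\|_\mu^2\qquad\text{for all }T\in\mathcal T,\ h\in\rr^K .
\]
\end{theorem}

\begin{proof}
Let $n_0=1+\lfloor B^{1/s}\rfloor$, and let $F_j$ be the approximating space for $n=2^jn_0$. Telescoping gives $T=\sum_{j\ge0}T_j$, with $T_0\in F_0$, $\|T-T_0\|\le1$, and
\[
T_j\in F_j+F_{j-1},\qquad\|T_j\|\le C_s2^{-js}\qquad(j\ge1).
\]
Apply John's decomposition of the identity \cite{Ball} to the smallest ellipsoid containing the unit ball of $F_j+F_{j-1}$. It provides matrices $U_{ji}$ with $\sum_i\|U_{ji}\|^2\le2^{j+1}n_0$ such that every $U$ in this space equals $\sum_ia_iU_{ji}$ with $\sum_ia_i^2\le\|U\|^2$.

Fix $s'\in(1/2,s)$ and an orthonormal basis $(e_k)$ of $(\rr^K,|\cdot|)$. As coordinates of $\Psi$, take the functions $2^{-js'}U_{ji}e_k$ and an $L^2(\mu)$-orthonormal basis of the span of $F_0\rr^K$. Then
\[
\int\|\Psi\|^2\rd\mu\le n_0K+\sum_{j\ge1}2^{-2js'}2^{j+1}n_0K\le C_sn_0K .
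\]
Moreover $Th=w_a$ with $\|a\|^2\le\|T_0h\|_\mu^2+\sum_{j\ge1}2^{2js'}\|T_j\|^2|h|^2\le C_s\|Th\|_\mu^2$. Now apply Proposition~\ref{prop:sparse}.
\end{proof}

Approximability of this kind is inherited by holomorphic images of classes of smooth coefficients \cite{CD}. In general, however, $B$ depends on the parameterization and on $\mu$. For the Schr\"odinger problem we now remove both dependences, without assuming any smoothness.

\section{Application to the Schr\"odinger equation}\label{sec:schr}

Let $X$ be as in Section~\ref{ssec:green}, and let the source in \eqref{eq:pde} be bounded and bounded away from zero. After scaling, $0<\gamma_0\le\gamma\le1$. Put
\[
\cP=\{p\in L^\infty(X):0\le p\le M\},
\]
and let $V\subset L^\infty(X)$ be a space of dimension $K$. The design space is $\Xi=X$, and $\F(x,p)=u_p(x)$. For $p,q\in\cP$ define
\[
S_{p,q}h=-(-\Delta+p)^{-1}(hu_q).
\]
Subtracting the equations for $u_p$ and $u_q$ shows that
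\[
u_p-u_q=S_{p,q}(p-q),\qquad\text{and hence}\qquad\I(\mu,p)[h]=\|S_{p,p}h\|_\mu^2\quad(h\in V).
\]
These operators therefore describe both the FIMs and the nonlinear misfits.

\subsection{One design for all potentials}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $X,\gamma_0,M$ and growing at most polynomially in $M$, with the following property. For every $K$-dimensional $V\subset L^\infty(X)$, every design $\mu$ on $X$ and every $\eps\in(0,1)$, there is a design $\nu$ with at most $CK/\eps^2$ sensors such that
\begin{equation}\label{eq:main}
\|S_{p,q}h\|_\nu^2\ \ge\ (1-\eps)\|S_{p,q}h\|_\mu^2+\frac\eps C\sup_{p',q'\in\cP}\|S_{p',q'}h\|_\mu^2
\end{equation}
for all $p,q\in\cP$ and $h\in V$. If $X$ is regular and $\mu$ is the uniform distribution, then in addition $\|S_{p,q}h\|_\nu^2\le(1+\eps)\|S_{p,q}h\|_\mu^2$.
\end{theorem}

Since $\mu$ is arbitrary, the theorem links down-sampling to optimal design. The last term in \eqref{eq:main} also lets us compare different potentials. From now on, $C$ and the constants in $\lesssim$ have the dependence stated in the theorem.

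\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\Phi\ge0$ be a functional of designs such that $\Phi(\nu)\ge t\,\Phi(\mu)$ whenever $\I(\nu,p)\succeq t\,\I(\mu,p)$ for all $p\in\cP$. Then the supremum of $\Phi$ over designs with at most $CK/\eps^2$ sensors is at least $(1-\eps)\sup\Phi$.
\item Let $\varphi\ge0$ be a monotone function on positive semidefinite forms, homogeneous of degree one. There is a design $\nu$ with at most $CK$ sensors such that
\[
\varphi(\I(\nu,p))\ge C^{-1}\sup_\mu\varphi(\I(\mu,p))\qquad\text{for every }p\in\cP .
\]
\item Let $\nu=\sum_j\nu_j\delta_{x_j}$ be the design of Theorem~\ref{thm:main} for $\eps=1/2$. Let $\bar p\in\cP$ and $p_0\in\mathcal A:=\cP\cap(\bar p+V)$. With total effort $T>0$, observe $y_j=u_{p_0}(x_j)+(T\nu_j)^{-1/2}\eta_j$. Then a minimizer $\hat p\in\mathcal A$ of $\sum_j\nu_j(y_j-u_p(x_j))^2$ satisfies
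\[
\mathbb E\,\I(\mu,p_0)[\hat p-p_0]\le CK/T .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate. For $\eps=1/2$, \eqref{eq:main} gives $\I(\nu,p)\succeq C^{-1}\I(\mu,p')$ for all $p,p'\in\cP$. Hence the optimal values of $\varphi$ at any two potentials are comparable. Down-sampling a design that attains half the optimal value at $p'=0$ proves (ii). In (iii), minimality gives $\|u_{\hat p}-u_{p_0}\|_\nu^2\le4T^{-1}\sum_j\eta_j^2$, whose mean is at most $CK/T$. Now use \eqref{eq:main} with $(p,q)=(\hat p,p_0)$, $h=\hat p-p_0$ and $p'=q'=p_0$.
\end{proof}

Part (i) covers the Bayesian D-criterion $\exp\int K^{-1}\log\det\I(\mu,p)\rd\Pi(p)$, for any prior $\Pi$, and the maximin E-criterion $\inf_p\lambda_{\min}(\I(\mu,p))$. Part (ii) also bounds the gain from sequential design, because the FIM of a sequential experiment is that of its expected allocation. In (iii), $K/T$ is the Cram\'er--Rao bound of the original design $\mu$. It is attained up to a constant at every noise level.

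\subsection{Comparing sensitivities at different potentials}

Let $\tau=G1$ and $\ell=\sqrt\tau$. Comparison with balls gives $r\lesssim\ell\lesssim1$. Define
\[
m(t)=r(t)^{\alpha-1}\ell(t)^{-\alpha},\qquad b(t,y)=\kappa(t,y)+m(t).
\]
Then $\ell^{-1}\lesssim m\lesssim r^{-1}$. Because $\alpha=1$ or $\alpha\le1/8$, we also have
\begin{equation}\label{eq:b}
b(t,y)\lesssim|t-y|^{-1}+m(t)|t-y|^{-1/8},\qquad\text{and}\qquad b(t,y)\lesssim m(t)\ \text{ if }|t-y|\ge\ell(t).
\end{equation}
By (G1), the integral of $G(t,\cdot)\kappa(t,\cdot)$ over $|t-y|<\ell(t)$ is $\lesssim\ell+r^{\alpha-1}\ell^{2-\alpha}\lesssim\tau m$. Together with \eqref{eq:b} this gives
\begin{equation}\label{eq:Gb}
\int_XG(t,y)\,b(t,y)\rd y\lesssim\tau(t)m(t).
\end{equation}
Now $\nabla\log\tau(t)$ is the mean of $\nabla_t\log G(t,y')$ under the probability measure $G(t,y')\rd y'/\tau(t)$. Averaging \eqref{eq:BHP} gives the first of the following bounds, and the second follows from it by \eqref{eq:Gb}:
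\begin{equation}\label{eq:grad}
\Big|\nabla_t\log\frac{G(t,y)}{\tau(t)}\Big|\lesssim b(t,y),\qquad\Big|\nabla\frac{Gg}{\tau}\Big|\lesssim m\,\|g\|_\infty .
\end{equation}
Averaging the interior estimate $|\nabla_t\log G(t,y')|\lesssim r(t)^{-1}+|t-y'|^{-1}$ in the same way gives $|\nabla\log\tau|\lesssim r^{-1}$.

For $q\in\cP$ we have $(-\Delta+q)\tau\le1+M\|\tau\|_\infty$. The maximum principle and \eqref{eq:grad} therefore yield
\begin{equation}\label{eq:uq}
\tau\lesssim u_q\le u_0\le\tau,\qquad|\Delta u_q|\lesssim1,\qquad|\nabla\log(u_q/\tau)|\lesssim m .
\end{equation}
Here $u_0=G\gamma$ is the solution for the zero potential.

The averaging kernel is
\[
\sfk(x,t)=G(x,t)\,m(t)\,b(t,x)+|x-t|^{1/8-d}.
\]

\begin{lemma}\label{lem:kernel}
We have $\sup_x\int_X\sfk(x,t)\rd t<\infty$. If $X$ is regular, then also $\sup_t\int_X\sfk(x,t)\rd x<\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. Define a Markov kernel, which depends only on $X$, by
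\[
P(x,\mathrm dt)=\frac12\delta_x(\mathrm dt)+\frac12\,\frac{\sfk(x,t)\rd t}{\int_X\sfk(x,t')\rd t'} .
\]
By Lemma~\ref{lem:kernel} and (G1), every $\phi\ge0$ satisfies
\begin{equation}\label{eq:P}
\phi(x)+\int_X\sfk(x,t)\phi(t)\rd t+G\phi(x)+\int_X\phi\rd t\ \lesssim\ P\phi(x).
\end{equation}

The next lemma moves all derivatives off $h$. This is why no assumption on $V$ is needed.

\begin{lemma}\label{lem:comm}
Let $q\in\cP$ and $g,h\in L^\infty(X)$. Put $u=u_q$, $v=Gg$, $\rho=v/u$ and $z=G(hu)$. Then, for every $x\in X$,
\[
|G(hv)(x)|\lesssim|\rho(x)z(x)|+\int_X|z|\,G_x\Big(\frac{|g|}\tau+|\rho|\,m^2+|\nabla\rho|\,b(\cdot,x)\Big)\rd t .
\]
\end{lemma}

\begin{proof}
The functions $u,v,z$ lie in $W^{2,s}_{\rm loc}$ for all finite $s$, and
\[
-\Delta(\rho z)=hv-2\nabla\cdot(z\nabla\rho)+z\Delta\rho,\qquad u\Delta\rho=-g-\rho\Delta u-2\nabla\rho\cdot\nabla u .
\]
By \eqref{eq:grad}, \eqref{eq:uq} and $|\nabla\log\tau|\lesssim r^{-1}$, the functions $\rho$, $r\nabla\rho$ and $r^2\Delta\rho$ are bounded. Hardy's inequality gives $z/r\in L^2$. Hence $\rho z\in H^1_0$, and the first identity may be tested with any function in $H_0^1$. It may also be tested with compactly supported functions in $W^{1,1}$, since $\nabla(\rho z)$, $z\nabla\rho$ and $z\Delta\rho$ are locally bounded. A cutoff near $x$ writes $G_x$ as a sum of two such functions. Therefore
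\[
\rho(x)z(x)=G(hv)(x)+2\int z\,\nabla\rho\cdot\nabla G_x+\int z\,G_x\Delta\rho .
\]
Inserting the formula for $\Delta\rho$, we obtain
\[
G(hv)(x)=\rho(x)z(x)+\int z\,G_x\Big(\frac{g+\rho\Delta u}{u}-2\nabla\rho\cdot\nabla\log\frac{G_x}{u}\Big).
\]
By \eqref{eq:grad} and \eqref{eq:uq}, $|\nabla\log(G_x/u)|\lesssim b(\cdot,x)$, $|\Delta u|\lesssim 1$ and $1/u\lesssim1/\tau\lesssim m^2$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $h\in L^\infty(X)$ and $z_h=G(hu_0)$. For all $p,q\in\cP$ and $x\in X$,
\begin{gather}
|S_{p,q}h(x)|\lesssim P^2|z_h|(x),\qquad|z_h(x)|\lesssim P^2|S_{p,q}h|(x),\label{eq:compare}\\
\|u_0\,G(hG_x)\|_{L^2(X)}^2\lesssim P(z_h^2)(x).\label{eq:HS}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Proof of \eqref{eq:compare}.} Put $y=G(hu_q)$ and $w=S_{p,q}h$. Apply Lemma~\ref{lem:comm} with $(u,v)=(u_0,u_q)$ and with $(u,v)=(u_q,u_0)$. In both cases \eqref{eq:uq} gives $|g|+|\rho|\lesssim1$ and $|\nabla\rho|\lesssim m$, so the integrand is $\lesssim|z|\,\sfk(x,\cdot)$. By \eqref{eq:P},
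\[
|y|\lesssim P|z_h|,\qquad|z_h|\lesssim P|y| .
\]
The resolvent identities read
\begin{equation}\label{eq:res}
w=-y+(-\Delta+p)^{-1}(py),\qquad w=-y-G(pw).
\end{equation}
The kernel of $(-\Delta+p)^{-1}$ lies between $0$ and $G$. Hence $|w|\lesssim P|y|$ and $|y|\lesssim P|w|$, and \eqref{eq:compare} follows.

\emph{Proof of \eqref{eq:HS}.} Let $f\in L^\infty$ with $\|f\|_2\le1$, and put $v=G(u_0f)$, $\rho=v/u_0$ and $z=z_h$. By Fubini's theorem,
\begin{equation}\label{eq:dual}
\langle f,u_0\,G(hG_x)\rangle=G(hv)(x).
\end{equation}
We bound the right side by Lemma~\ref{lem:comm}. For this we need estimates of $\rho$ that use only the $L^2$ norm of $f$.

Let $Q(t,y)=G(t,y)\tau(y)/\tau(t)$. By \eqref{eq:grad} and \eqref{eq:uq},
\[
|\rho(t)|\lesssim\int Q(t,y)|f(y)|\rd y,\qquad|\nabla\rho(t)|\lesssim\int Q(t,y)\,b(t,y)|f(y)|\rd y .
\]
Integrating (G3) in $y'$ gives
\begin{equation}\label{eq:Q}
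Q(t,y)\lesssim E(t-y)+\int E(y-y')\,\frac{G(t,y')}{\tau(t)}\rd y' .
\end{equation}
Since $E\in L^2_{\rm loc}$, Minkowski's inequality shows that $\|Q(t,\cdot)\|_2\lesssim1$.

Next, $Q(t,y)\lesssim E(t-y)$ whenever $|t-y|<\ell(t)$. Indeed, the region $|y-y'|\ge|t-y|$ contributes at most $E(t-y)$ to the integral in \eqref{eq:Q}. By (G1) and scaling, the remaining region contributes
\[
\lesssim\ell(t)^{\sigma-2}\int_{|y-y'|<|t-y|}E(y-y')|t-y'|^{2-d-\sigma}\rd y'\lesssim\Big(\frac{|t-y|}{\ell(t)}\Big)^{2-\sigma}E(t-y).
\]
Split the integral for $\nabla\rho$ at $|t-y|=\ell(t)$, and use \eqref{eq:b} and $E\,|\cdot|^{-1/8}\in L^2_{\rm loc}$. This gives
\[
|\rho|\lesssim1,\qquad|\nabla\rho|\lesssim m+J,\qquad J(t):=\int_X|t-y|^{7/8-d}|f(y)|\rd y .
\]
For $d\le3$ the kernel of $J$ is in $L^{4/3}_{\rm loc}$, so $\|J\|_4\lesssim1$ by Young's inequality. Lemma~\ref{lem:comm}, with $g=u_0f$, now yields
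\[
|G(hv)(x)|\lesssim P|z|(x)+\int|z|\,G_x|f|+\int|z|\,G_x\,b(\cdot,x)\,J .
\]
By (G1), $G(x,t)\lesssim\sfk(x,t)^{1/2}$. Since $\sfk(x,t)\ge G(x,t)m(t)^2+|x-t|^{1/8-d}$, the first bound in \eqref{eq:b} also gives
\[
G(x,t)\,b(t,x)\lesssim|x-t|^{7/8-d}+G(x,t)m(t)|x-t|^{-1/8}\lesssim\sfk(x,t)^{1/2}\,|x-t|^{13/16-d/2}.
\]
The last factor is in $L^4_{\rm loc}$ for $d\le3$. By H\"older's inequality both integrals are $\lesssim(\int\sfk(x,\cdot)z^2)^{1/2}$. With \eqref{eq:P} and Jensen's inequality we get $|G(hv)(x)|^2\lesssim P(z^2)(x)$. Taking the supremum over $f$ in \eqref{eq:dual} proves \eqref{eq:HS}.
\end{proof}

\subsection{Construction of the design}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: spreading the design.} We choose a design $\tilde\mu$ with
\[
\mu\le2\tilde\mu,\qquad\tilde\mu P\lesssim\tilde\mu .
\]
If $X$ is regular and $\mu$ is uniform, take $\tilde\mu=\mu$, which is admissible by Lemma~\ref{lem:kernel}. Otherwise take $\tilde\mu=\sum_{n\ge0}2^{-n-1}\mu P^n$, for which $\tilde\mu P\le2\tilde\mu$. By Jensen's inequality and \eqref{eq:P},
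\[
\|P\phi\|_{\tilde\mu}\lesssim\|\phi\|_{\tilde\mu},\qquad\|\phi\|_{L^2(X)}\lesssim\|\phi\|_{\tilde\mu}.
\]
In particular $|h|:=\|z_h\|_{\tilde\mu}$ is a Hilbert norm on $V$. By \eqref{eq:compare},
\begin{equation}\label{eq:equiv}
|h|\lesssim\|S_{p,q}h\|_{\tilde\mu}\lesssim|h|\qquad\text{for all }p,q\in\cP,\ h\in V .
\end{equation}

\emph{Step 2: the ellipsoid.} Let $h_1,\dots,h_K$ be an orthonormal basis of $(V,|\cdot|)$, and set
\[
\Psi(x)=\Big(\big(z_{h_k}(x)\big)_{k\le K},\ \big(u_0\,G(h_kG_x)\big)_{k\le K},\ G_x\Big)\in\rr^K\oplus L^2(X)^K\oplus L^2(X).
\]
We have $\|G_x\|_2\lesssim1$. Integrating \eqref{eq:HS} against $\tilde\mu$ therefore gives $\int\|\Psi\|^2\rd\tilde\mu\lesssim K$.

Let $h=\sum_k\hat h_kh_k$ and $w=S_{p,q}h$. We can write $u_q=u_0-G(u_0f)$ with $f=qu_q/u_0$, and $0\le f\le M$. By \eqref{eq:res} and \eqref{eq:dual},
\[
w(x)=-z_h(x)+\langle f,u_0\,G(hG_x)\rangle-\langle pw,G_x\rangle .
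\]
Thus $w=w_a$ for $a=\big((-\hat h_k)_k,\ (\hat h_kf)_k,\ -pw\big)$. By Step 1,
\[
\|a\|^2\le(1+M^2|X|)\,|h|^2+M^2\|w\|_{L^2(X)}^2\lesssim\|w\|_{\tilde\mu}^2 .
\]

\emph{Step 3: down-sampling.} Let $\mu_\eps=(1-\eps)\mu+\eps\tilde\mu$, so that $\mu_\eps\le2\tilde\mu$. By Step 2, $\int\|\Psi\|^2\rd\mu_\eps\lesssim K$ and $\|w\|_{\mu_\eps}^2+\|a\|^2\le C_1\|w\|_{\tilde\mu}^2$, with $1\le C_1\lesssim1$. Apply Proposition~\ref{prop:sparse} to $\mu_\eps$ with accuracy $\eps/(2C_1)$. It gives a design $\nu$ with $\lesssim K/\eps^2$ sensors such that, for every $w=S_{p,q}h$,
\[
\Big|\,\|w\|_\nu^2-(1-\eps)\|w\|_\mu^2-\eps\|w\|_{\tilde\mu}^2\Big|\le\frac\eps2\|w\|_{\tilde\mu}^2 .
\]
By \eqref{eq:equiv}, $\|S_{p',q'}h\|_\mu\lesssim\|w\|_{\tilde\mu}$ for all $p',q'\in\cP$, and \eqref{eq:main} follows. When $\tilde\mu=\mu$, the same inequality gives the upper bound. Finally, $M$ entered only through \eqref{eq:uq}, \eqref{eq:res} and the bound on $a$, each time polynomially.
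\end{proof}

\begin{remark}[A sampling distribution without a nominal parameter]
The distribution $\tilde\pi\propto(1+\|\Psi\|^2)\mu_\eps$ depends neither on a potential nor on $M$. By the second part of Proposition~\ref{prop:sparse}, $C\beta^{-1}K\eps^{-2}\log(2K/\delta)$ reweighted samples from any $\pi\ge\beta\tilde\pi$ satisfy the inequalities of Theorem~\ref{thm:main} with probability at least $1-\delta$. So $\tilde\pi$ can take the place of the sampling distribution of \cite{HKL}.
\end{remark}

\subsection{Limits of down-sampling}

The number of sensors in Theorem~\ref{thm:main} has the optimal order, even if only one potential is considered. The theorem also depends on the equation: analytic dependence on a few parameters of small range does not imply it.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $0<\eps\le1/50$ and $K\ge\eps^{-3}$. For the problem \eqref{eq:pde} there are a $K$-dimensional space $V$ and a design $\mu$ such that every design $\nu$ with $\I(\nu,0)\succeq(1-\eps)\I(\mu,0)$ has at least $10^{-5}K/\eps^2$ support points.
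\item Consider instead $-\nabla\cdot(a\nabla u_a)=1$ in the unit ball, with zero boundary values and $\F(x,a)=u_a(x)$. Let $\mu$ be uniform. For all $n\ge2$ and $\eps\in(0,1)$ there are a two-dimensional space $V$ of smooth functions, a direction $h\in V$, and $a_1,\dots,a_n\in1+V$ with $\|a_j-1\|_\infty\le\eps$, such that
\[
\min_j\frac{\I(\nu,a_j)[h]}{\I(\mu,a_j)[h]}\le\eps
\]
for every design $\nu$ with fewer than $n$ sensors, and
\[
\min_j\frac{\I(\nu,a_j)[h]}{\sup_{\mu'}\I(\mu',a_j)[h]}\le\frac2n
\]
for every design $\nu$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:disc}

For Schr\"odinger potential reconstruction, a design that is valid at all bounded potentials needs the same order of sensors as a design that is valid at one. A nominal parameter is not required, and down-sampling an optimal design keeps it nearly optimal. For this model, this answers the two questions from \cite{HKL} recalled in the introduction.

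The result has limitations. The constant $C$ has not been optimized, and we do not know its true growth in $M$. That growth decides how much sequential design can gain for large potentials. The sensors of $\nu$ carry weights and need not lie in the support of $\mu$, since Step 1 spreads a share $\eps$ of the effort over the domain. The noise is independent, whereas \cite{HKL} also consider correlated noise. The restriction $d\le3$ enters through the square integrability of the Green function. Corollary~\ref{cor}(iii) concerns a global minimizer and does not provide an algorithm for finding it.

Theorem~\ref{thm:lower}(ii) uses rapidly oscillating coefficients, while Theorem~\ref{thm:widths} is suited to smooth ones. It would be interesting to find the regularity of a diffusion coefficient, and the number of sources, at which a bound like that of Theorem~\ref{thm:main} begins to hold.

\appendix

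\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

The term $|x-t|^{1/8-d}$ is integrable in each variable. If $X$ is regular, then $\tau m^2=1$, and the second claim follows from \eqref{eq:Gb}.

For the first claim, fix $x$ and put $s=r(x)$. On $B(x,s/2)$ we have $m\lesssim1/s$ and $b(t,x)\lesssim|x-t|^{-1}$. By (G1), this ball contributes
\[
\lesssim s^{\sigma-1}\int_{B(x,s/2)}|x-t|^{1-d-\sigma}\rd t\lesssim1 .
\]
Outside the ball we use $m\,b\lesssim\kappa^2+m^2$. This part of $X$ is covered by the sets
\[
A=A_{R,\lambda}=\{t\in X:\ R\le|x-t|<2R,\ \ \lambda R/2<r(t)\le\lambda R\},
\]
where $R\in\{s/2,s,2s,\dots\}$ and $\lambda\in\{4,2,1,1/2,\dots\}$. Since $\partial X$ is Lipschitz, $|A|\lesssim\lambda R^d$. We claim that
\begin{equation}\label{eq:layer}
\int_AG_x\,r^{-2}\rd t\lesssim(s/R)^\sigma .
\end{equation}
For $\lambda\ge1/4$ this follows from (G1). For $\lambda\le1/8$ and $t\in A$, the ball $B(t,2r(t))$ misses $B(x,R/2)$. A given boundary point lies in this ball only for a set of $t\in A$ of measure $\lesssim(\lambda R)^d$. By (G2) and Fubini's theorem, the integral is $\lesssim\omega^x(\partial X\setminus B(x,R/2))$, and (G1) gives \eqref{eq:layer}.

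On $A$ we have $\kappa(t,x)\lesssim\lambda^\alpha/r(t)$. Hence $\int_AG_x\kappa^2\lesssim\lambda^{2\alpha}(s/R)^\sigma$, which is summable over $R$ and $\lambda$.

It remains to treat $G_xm^2$. For $t\notin B(x,s/2)$, the mean value property gives
\[
\tau(t)\ge\int_{B(x,s/2)}G(y,t)\rd y=|B(x,s/2)|\,G(x,t).
\]
Let $0<\theta<\alpha$. Since $r^2\lesssim\tau$, we have $m^2=r^{-2}(r^2/\tau)^\alpha\lesssim r^{-2}(r^2/\tau)^\theta$, and so
\[
G_xm^2\lesssim(G_xr^{-2})^{1-\theta}(G_x/\tau)^\theta\lesssim s^{-d\theta}(G_xr^{-2})^{1-\theta}.
\]
By H\"older's inequality and \eqref{eq:layer},
\[
\int_AG_xm^2\rd t\lesssim s^{-d\theta}(s/R)^{\sigma(1-\theta)}(\lambda R^d)^\theta=\lambda^\theta(s/R)^{\sigma(1-\theta)-d\theta}.
\]
Choose $\theta$ so small that the last exponent is positive. The sum over $R$ and $\lambda$ is then bounded independently of $x$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

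\emph{Part (i).} We embed the complete graph in the problem and use a test vector of Alon--Boppana type, following the lower bounds in \cite{BSS,ST,NST}.

Let $n=K+1$. For $1\le i<j\le n$ choose $\chi_{ij}\in C_c^\infty(X)$ with disjoint supports and $0\le\chi_{ij}\le1=\chi_{ij}(x_{ij})$. For $a\in\rr^n$ put $\zeta_a=\sum_{i<j}(a_i-a_j)\chi_{ij}$ and $h_a=\Delta\zeta_a/u_0$. The functions $h_a$ form a $K$-dimensional space $V$, and $S_{0,0}h_a=\zeta_a$. Let $\mu$ be uniform on the points $x_{ij}$.

Suppose $\nu$ has $c$ sensors and $\I(\nu,0)\succeq(1-\eps)\I(\mu,0)$. The weights $W_{ij}=W_{ji}=\frac{n-1}2\int\chi_{ij}^2\rd\nu$ define a graph with at most $c$ edges, and
\begin{equation}\label{eq:graph}
\sum_{i<j}W_{ij}(a_i-a_j)^2\ge(1-\eps)|a|^2-\frac1n\Big(\sum_ia_i\Big)^2 .
\end{equation}
The degrees $d_i=\sum_jW_{ij}$ satisfy $\sum_id_i\le n$. Taking $a=e_i$ shows that $d_i\ge1-2\eps$.

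Put $D=(50\eps)^{-2}\ge1$ and suppose that $c\le nD/22$. Call a vertex bad if $d_i>1+20\eps$ or if it has more than $D$ neighbors. At most $n/11$ vertices are bad for each reason. The bad vertices thus have total degree at most $2n/11+2\eps n\le n/4$. The sum of $W_{ij}$ over ordered pairs of good vertices is then at least $(1-2\eps)n-n/2\ge0.45\,n$. So some good vertex $i$ sends weight at least $0.45$ to the set $N$ of its good neighbors.

Take $a=e_i+D^{-1/2}\mathbf 1_N$. Then $|a|^2\le2$ and $\sum_ja_j\le2\sqrt D$. The left side of \eqref{eq:graph} is at most $(1+20\eps)|a|^2-0.9D^{-1/2}$. Hence
\[
45\eps=0.9D^{-1/2}\le42\eps+4D/n<43\eps,
\]
a contradiction. Therefore $c>nD/22\ge10^{-5}K/\eps^2$.

\emph{Part (ii).} For radial $a$ and $h$,
\[
u_a(x)=\int_{|x|}^1\frac{s\rd s}{d\,a(s)},\qquad(\partial_au_a\,h)(x)=-\int_{|x|}^1\frac{s\,h(s)}{d\,a(s)^2}\rd s .
\]
Choose distinct $t_1,\dots,t_n\in(0,\eps)$. The functions $g_j(\vartheta)=(1+t_j\cos\vartheta)^{-2}$ are linearly independent, being rational functions of $\cos\vartheta$ with distinct poles. So there are smooth $2\pi$-periodic functions $f_i$ such that $f_ig_j$ has mean $\delta_{ij}$. Choose $\chi_1,\dots,\chi_n\in C_c^\infty(1/2,1)$ with disjoint supports and $\max|\chi_i|=1$. For $\Lambda>0$ and $s=|x|$, set
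\[
h_0=\cos(\Lambda s),\qquad h=\frac ds\sum_i\chi_i'(s)f_i(\Lambda s),\qquad V=\operatorname{span}\{h_0,h\},\qquad a_j=1+t_jh_0 .
\]
The sensitivity at $a_j$ in the direction $h$ is
\[
-\sum_i\int_{|x|}^1\chi_i'(s)\,(f_ig_j)(\Lambda s)\rd s=\chi_j(|x|)+O(1/\Lambda),
\]
uniformly in $x$, by one integration by parts. Hence $\I(\nu,a_j)[h]=\int\chi_j(|x|)^2\rd\nu+O(1/\Lambda)$, uniformly over all designs $\nu$.

A design with fewer than $n$ sensors misses the support of some $\chi_j(|\cdot|)$, while $\int\chi_j(|x|)^2\rd\mu>0$. Any design gives $\int\chi_j(|x|)^2\rd\nu\le1/n$ for some $j$, while a single well-placed sensor gives $1$. Both claims follow for large $\Lambda$. \qed

\end{document}
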